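# A SHORT PROOF OF SOLVABILITY AND PENALTY CONVERGENCE FOR AN OBSTACLE PROBLEM WITH INTERVAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result in S. Wang's analysis of discretized obstacle problems with interval coefficients. Let $B$ be a fixed $n\times n$ matrix, not necessarily symmetric, with $z^\top Bz\ge C\|z\|^2$ for all $z$ and some $C>0$. Then the associated Linear Complementarity Problem (LCP) has a unique solution, its interior penalty equation with constant $\mu>0$ has a unique negative solution, and the two are at most $\sqrt{n\mu/C}$ apart. All three facts are read off from one inequality, and the only outside theorem used is the contraction principle. The interval problem meets the hypothesis when its two extreme coefficient matrices are fixed and positive-definite and, for the mid-point/width criterion with weight in $(0,1/2)$, have a positive semi-definite difference. These conditions are already implicit in Wang's proofs. Examples show that the bound is attained, and that uniqueness can fail if the matrices vary with the unknown or their difference is indefinite.

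**1. Introduction.** Obstacle problems describe equilibria under a one-sided constraint, and their coefficients are often known only to lie in given ranges. After discretization and a translation of the obstacle to zero, such a problem takes the form

$$\min_{x\in\mathbb R^n}\ F(x,p)=\tfrac12x^\top A(p)x-b(p)^\top x\qquad\text{subject to}\quad x\le0,\tag{1}$$

where $p$ is a vector of intervals. Wang [17] reduces (1) to an LCP and approximates the LCP by the interior penalty equation of [18]. The main result of that paper has three parts: the LCP is uniquely solvable, the penalty equation has a unique negative solution, and the penalty error is at most $\sqrt{n\mu/C}$ [17, Theorems 3.3, 4.2 and 4.3]. Its proof uses an existence theorem for variational inequalities, an a priori bound, topological degree, two uniqueness arguments and an error estimate.

The penalty solutions form the central path of the LCP, for which there is a general theory (see, for example, [8]). The simplest earlier route known to us is the classical barrier argument [3, 1], a recent version of which is [5, Theorem 5.2 and Lemma 5.3]. One minimizes a quadratic over the closed orthant and a logarithmic barrier function over the open orthant, shows that each minimum is attained, and derives the two sets of optimality conditions. A separate monotonicity or duality-gap computation then bounds the error. This route requires a symmetric matrix.

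In this work we treat the LCP and the penalty equation as one equation with a parameter $\mu\ge0$, and we prove one inequality, (14) below, involving two values of that parameter. With equal values it is a contraction estimate, which gives existence and uniqueness. Evaluated at two solutions, it is the sharp error bound. There is no differentiation, compactness argument, optimality condition or use of symmetry, and the estimate treats $\mu=0$ and $\mu>0$ alike.

The ingredients are known. The change of variables is Minty's [11]. For $\mu=0$ the contraction is a form of van Bokhoven's modulus method [16] (see also [12, Section 9.2] and [14]), and in general it is a Peaceman–Rachford map [10]. The square-root smoothing is due to Chen and Harker [2], Kanzow [7] and Smale [15], and smoothed modulus equations have been used in algorithms [4, 9]. For symmetric matrices and positive parameters, the two-parameter bound (12) can also be extracted from the proof of [13, Lemma 3.1]. Our contribution is therefore the proof, and specifically the observation that the contraction estimate and the sharp error estimate are the same inequality. We have not found this observation in the literature.

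Section 2 records the two elementary facts that we use. Section 3 sets up the LCP and bounds its matrix from below. Section 4 contains the main proof. Section 5 examines the constant and the hypotheses on three exactly solvable examples.

**2. Preliminaries.** Inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces.

We use Banach's contraction principle in the following form: if $T:\mathbb R^n\to\mathbb R^n$ satisfies $\|T(w)-T(w')\|\le q\|w-w'\|$ for some $q\in[0,1)$ and all $w,w'$, then $T$ has exactly one fixed point.

**Definition 2.1.** For $\mu\ge0$, the map $h_\mu:\mathbb R^n\to\mathbb R^n$ is given by $h_\mu(w)_i=\sqrt{w_i^2+\mu}$.

Thus $h_\mu(w)_i$ is the length of the plane vector $(w_i,\sqrt\mu)$. The lengths of two vectors differ by at most the length of their difference. Squaring this and summing over $i$, we get

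$$\|h_\mu(w)-h_\nu(w')\|^2\le\|w-w'\|^2+n(\sqrt\mu-\sqrt\nu)^2\tag{2}$$

for all $w,w'\in\mathbb R^n$ and $\mu,\nu\ge0$.

**3. The interval obstacle problem and its LCP.** We recall the formulation in [17]. Let $p_*$ and $p^*$ be the parameter values that give the left and right end-points of the objective interval in (1). Put $A_*=A(p_*)$ and $A^*=A(p^*)$. As in [17], we assume that there is an $\alpha>0$ such that

$$z^\top A_*z\ge\alpha\|z\|^2,\qquad z^\top A^*z\ge\alpha\|z\|^2\qquad\text{for all }z\in\mathbb R^n.\tag{3}$$

Objective intervals are compared, in the manner of [6], by mid-point and right end-point ($\theta=0$) or by mid-point and width ($\theta=1/2$). Giving the mid-point the weight $\lambda\in[0,1]$ produces the cost $\omega_*F(x,p_*)+\omega^*F(x,p^*)$, where

$$\omega_*=\frac\lambda2-(1-\lambda)\theta,\qquad\omega^*=\frac\lambda2+(1-\lambda)(1-\theta).$$

Define

$$B=\omega_*A_*+\omega^*A^*,\qquad d=\omega_*b(p_*)+\omega^*b(p^*).\tag{4}$$

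The problem analyzed in [17] is the following LCP.

**Problem.** Determine $x\in\mathbb R^n$ such that

$$Bx-d\le0,\qquad x\le0,\qquad x^\top(Bx-d)=0.\tag{5}$$

Two hypotheses are used in the proofs of [17] without being listed in its theorems, and we make them explicit. First, $p_*$ and $p^*$ are held fixed, so that $B$ and $d$ do not depend on $x$ and (5) is linear. Second, for $\theta=1/2$, the proof of [17, Theorem 3.1] uses

$$F(z,p_*)\le F(z,p^*)\qquad\text{for all }z\in\mathbb R^n.\tag{6}$$

Adding (6) at $z$ and at $-z$ gives

$$z^\top(A^*-A_*)z\ge0\qquad\text{for all }z\in\mathbb R^n.\tag{7}$$

We keep the first hypothesis. In place of the second we need only the weaker condition (7), and only when $\lambda<1/2$. Section 5 shows that neither of these can be omitted.

**Theorem 3.1.** *Let (3) hold, and suppose that one of the following applies.*

*(a) $\theta=0$ and $\lambda\in[0,1]$.*

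*(b) $\theta=1/2$ and $\lambda\in[1/2,1]$.*

*(c) $\theta=1/2$, $\lambda\in(0,1/2)$ and (7) holds.*

*Put $C=\alpha$ in case (a), and $C=\alpha\lambda$ in cases (b) and (c). Then*

$$z^\top Bz\ge C\|z\|^2\qquad\text{for all }z\in\mathbb R^n.\tag{8}$$

**Proof.** In cases (a) and (b) the weights $\omega_*,\omega^*$ are non-negative, with sum $1$ and $\lambda$ respectively, so (8) follows from (3). In case (c) we have $B=\lambda A_*+\frac12(A^*-A_*)$, so (8) follows from (3) and (7). $\square$

**4. The interior penalty approximation of (5).** For $\mu>0$ the penalty problem is

$$Bx-\mu./x=d,\qquad x<0,\tag{9}$$

where $\mu./x$ has components $\mu/x_i$. Write

$$y=y(x)=Bx-d.\tag{10}$$

Both (5) and (9) are instances of the system

$$x\le0,\qquad y\le0,\qquad x_iy_i=\mu\quad(i=1,\dots,n).\tag{11}$$

For $\mu=0$ this is (5), because a sum of non-negative products vanishes exactly when each of them does. For $\mu>0$ it says that $x<0$ and $y=\mu./x$, which is (9).

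The main result is the following theorem.

**Theorem 4.1.** *Let $d\in\mathbb R^n$, and let $B$ be any real $n\times n$ matrix satisfying (8) with $C>0$. For each $\mu\ge0$, the system (11) has exactly one solution $x_\mu$, and*

$$\|x_\mu-x_\nu\|\le\sqrt{\frac nC}\,\bigl|\sqrt\mu-\sqrt\nu\bigr|\qquad\text{for all }\mu,\nu\ge0.\tag{12}$$

**Proof.** Define the affine maps

$$u(x)=-\tfrac12\bigl(x+y(x)\bigr),\qquad v(x)=\tfrac12\bigl(x-y(x)\bigr).$$

Then $x=v-u$ and $y=-v-u$. Hence $x_iy_i=u_i^2-v_i^2$, and $x_i,y_i\le0$ if and only if $u_i\ge|v_i|$. So (11) is equivalent to

$$u(x)=h_\mu(v(x)).\tag{13}$$

For any $x,x'\in\mathbb R^n$, the same difference of squares gives

$$\|u(x)-u(x')\|^2-\|v(x)-v(x')\|^2=(x-x')^\top B(x-x').$$

Combining this with (2) and (8), we obtain, for all $\mu,\nu\ge0$,

$$\|h_\mu(v(x))-h_\nu(v(x'))\|^2\le\|u(x)-u(x')\|^2-C\|x-x'\|^2+n(\sqrt\mu-\sqrt\nu)^2.\tag{14}$$

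The linear part of $u$ is $-\frac12(I+B)$, which is non-singular by (8). So $u$ is a bijection of $\mathbb R^n$, and $\|x-x'\|\ge\|u(x)-u(x')\|/L$ with $L=\frac12\|I+B\|$. By (14) with $\nu=\mu$, the map $T=h_\mu\circ v\circ u^{-1}$ satisfies

$$\|T(w)-T(w')\|^2\le(1-C/L^2)\,\|w-w'\|^2\qquad\text{for all }w,w'\in\mathbb R^n.$$

Thus $T$ has exactly one fixed point $w$, and $x_\mu=u^{-1}(w)$ is the unique solution of (13).

Finally, take $x=x_\mu$ and $x'=x_\nu$ in (14). By (13), the left-hand side equals the first term on the right. Cancelling them leaves (12). $\square$

Theorem 3.1 and the case $\nu=0$ of Theorem 4.1 give the three assertions of [17].

**Corollary 4.2.** *Let $B$ and $d$ be given by (4) with $p_*,p^*$ fixed. Under the hypotheses of Theorem 3.1, the LCP (5) has a unique solution $x^*$, the penalty problem (9) has a unique solution $x_\mu<0$ for every $\mu>0$, and*

$$\|x^*-x_\mu\|\le\sqrt{\frac{n\mu}{C}},\tag{15}$$

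*where $C=\alpha$ for $\theta=0$ and $C=\alpha\lambda$ for $\theta=1/2$.*

We comment on how this matches [17]. We read the numerator in [17, (23)] as $n\mu$, as in the last step of its proof. For $\theta=1/2$ the constant is stated there as $C=\lambda$, a factor $\alpha$ having been dropped during that proof. When $\alpha\ge1$, (15) implies that version. When $\alpha<1$, that version is false in general, by Test 1 below.

The estimates on which the proofs of [17] rest are its (15) and (16). The first is our (8) with $C=\alpha$. The second, added at $z$ and $-z$, gives (8) with $C=\alpha\lambda$. Theorem 4.1 therefore covers every matrix to which those proofs apply.

The variational inequality in [17] asks for $x\le0$ with $(z-x)^\top y(x)\ge0$ for all $z\le0$. It has the same solutions as (5), and so is also uniquely solvable. Indeed, (5) gives $(z-x)^\top y=z^\top y\ge0$. Conversely, the choices $z=0$ and $z=2x$ give $x^\top y=0$, and the choice $z=x-e_i$, with $e_i$ the $i$th unit vector, gives $y_i\le0$.

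**5. Test problems.** The following examples are solved exactly. They play no part in the proof above.

**Test 1 (the constant is sharp).** Let $A(s)=\alpha I$ and $b(s)=0$ for all $s\in p$. Then (3) and (6) hold, $B=CI$ and $d=0$, so

$$x_\mu=-\sqrt{\mu/C}\,(1,\dots,1)^\top\qquad(\mu\ge0).$$

Equality holds in (12) and (15). In particular, for $\theta=1/2$ and $\alpha<1$, the error exceeds $\sqrt{n\mu/\lambda}$ for every $\mu>0$.

**Test 2 (condition (7) cannot be omitted).** Let $\theta=1/2$, $\lambda\in(0,1/2)$ and $a=\lambda/(1-\lambda)\in(0,1)$. Take

$$p=[-a,a],\qquad A(s)=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad b(s)=-\begin{pmatrix}1\\1\end{pmatrix}.$$

The cost $F(x,s)$ depends on $s$ only through the term $sx_1x_2$. Hence $p_*=-a$ and $p^*=a$ give its end-points for every $x\le0$, and (3) holds with $\alpha=1-a$. From (4),

$$Bx-d=\lambda(x_1+x_2+1)(1,1)^\top.$$

Every $x\le0$ with $x_1+x_2=-1$ therefore solves (5). So it is not enough to assume (6) on the feasible set alone, and the threshold $1/2$ in case (b) cannot be lowered.

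**Test 3 (the parameters must be held fixed).** Let $n=1$ and $\lambda=1$, so that $\omega_*=\omega^*=1/2$ for either value of $\theta$. Take $p=[-1,1]$, $A(s)=2+s\ge1$ and $b(s)=-15-4s-|s|$. For $t>0$,

$$F(-t,s)=t\Bigl(t-15+\tfrac12s(t-8)-|s|\Bigr).$$

Suppose that the minimizer $p_*$ and the maximizer $p^*$ over $s\in p$ are recomputed at each $x$.

- At $x=-7$ they are $p_*=1$ and $p^*=0$, which give $B=5/2$ and $d=-35/2$.
- At $x=-9$ they are $p_*=-1$ and $p^*=0$, which give $B=3/2$ and $d=-27/2$.

In both cases $Bx-d=0$. Thus uniqueness fails for the nonlinear variant of (5) in which $B$ and $d$ vary with $x$.

**6. Conclusions.** For a fixed matrix satisfying (8), the LCP and its interior penalty equation are the single equation (13). The inequality (14) gives both its unique solvability and the sharp bound $\sqrt{n\mu/C}$. Applied to the interval obstacle problem, this proves the main result of [17] under hypotheses no stronger than those used in its proofs, with the constant for $\theta=1/2$ corrected to $\alpha\lambda$.

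## REFERENCES

[1] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, Cambridge, 2004.

[2] B. Chen and P. T. Harker, A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.*, 14 (1993), 1168–1190.

[3] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[4] C. Guo, C. Li and T. Luo, A class of smoothing modulus-based iterative method for solving implicit complementarity problems, arXiv:2306.04999, 2023.

[5] P. Hansbo and M. G. Larson, A barrier-regularized symmetric Nitsche method for the Signorini problem, arXiv:2608.30470, 2026.

[6] H. Ishibuchi and H. Tanaka, Multiobjective programming in optimization of the interval objective function, *European J. Oper. Res.*, 48 (1990), 219–225.

[7] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, *SIAM J. Matrix Anal. Appl.*, 17 (1996), 851–868.

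[8] M. Kojima, S. Mizuno and T. Noma, Limiting behavior of trajectories generated by a continuation method for monotone complementarity problems, *Math. Oper. Res.*, 15 (1990), 662–675.

[9] Z. Li and W. Bian, A smoothing Anderson acceleration algorithm for nonsmooth fixed point problems with linear convergence, arXiv:2412.07317, 2024.

[10] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, 16 (1979), 964–979.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, 29 (1962), 341–346.

[12] K. G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.

[13] F. Permenter, Log-domain interior-point methods for convex quadratic programming, arXiv:2212.02294, 2022.

[14] U. Schäfer, On the modulus algorithm for the linear complementarity problem, *Oper. Res. Lett.*, 32 (2004), 350–354.

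[15] S. Smale, Algorithms for solving equations, in *Proceedings of the International Congress of Mathematicians (Berkeley, 1986)*, Amer. Math. Soc., Providence, 1987, 172–195.

[16] W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Ph.D. thesis, Technische Hogeschool Eindhoven, 1981.

[17] S. Wang, Numerical solution of an obstacle problem with interval coefficients, *Numer. Algebra Control Optim.*, 10 (2020), 23–38.

[18] S. Wang and K. Zhang, An interior penalty method for a finite-dimensional linear complementarity problem in financial engineering, *Optim. Lett.*, 12 (2018), 1161–1178.
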